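\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\pr{\mathbb{P}}
\def\D{\mathcal{D}}
\def\RR{\mathcal{R}}
\def\K{\mathcal{K}}
\def\I{\mathcal{I}}
\def\tr{\operatorname{tr}}

\title{The cost of correcting the Bayesian bootstrap\\ in semiparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regression with an unknown monotone transformation can be fit without Markov chains by passing Bayesian bootstrap weights through a latent quantile function. The resulting posterior is approximate, and one may try to repair it with a better quantile function or by resampling. This paper establishes the limits of both remedies. We allow any random, data-dependent quantile function that is independent of the weights, and any rule that selects one of $S$ draws. Error is the expected total variation distance from the exact posterior of the transformation at the observed responses. (1) For any fixed design, continuous error distribution, and prior on the transformation, error at most $1/2$ requires $\log S\ge c/(1-\xi)$, less an entropy term for the regression parameters. Here $\xi$ is a lower bound on Chatterjee's correlation between the covariates and the response. (2) For the Gaussian linear model with a fixed or slowly growing number of Gaussian covariates and signal-to-noise ratio $s\to\infty$, $s\le n^{1-\gamma}$, there is a cutoff at
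\[
\log S\sim \frac{s^2}{1+\sqrt{1+2s^2/\log(n/s)}}.
\]
Below the cutoff, the error tends to one under every prior on the transformation. Above it, an idealized sampler in this class reaches the rank-based posterior.
\end{abstract}

\section{Introduction}

A learned transformation lets a simple regression model describe responses that are skewed, multimodal, or bounded. For paired data $\D_n=\{(x_i,y_i)\}_{i=1}^n$ with $x_i\in\R^p$ and $y_i$ in an interval $\mathcal Y$, consider the \emph{transformed regression model}
\begin{equation}\label{mod}
g(y_i)=z_i,\qquad z_i=f_\theta(x_i)+\epsilon_i,\qquad \epsilon_i\stackrel{iid}{\sim}P_\epsilon,
\end{equation}
where $g:\mathcal Y\to\R$ is an unknown increasing bijection and $P_\epsilon$ is known and continuous. Kowal and Wu (2025) proposed a Monte Carlo sampler for \eqref{mod} based on the identity $g=F_Z^{-1}\circ F_Y$ between marginal cumulative distribution functions (CDFs). They draw $F_Y$ from the Bayesian bootstrap (BB; Rubin, 1981), draw $F_Z$ separately, and then draw $\theta$ given $g$. They give conditions for consistency and identify two approximations: a surrogate likelihood for $g$, and a preliminary estimate of $p(\theta\mid\D_n)$ inside $F_Z$.

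There are two natural ways to improve this sampler.

\begin{example}\label{ex-fz}
One may refine $F_Z$, using a better preliminary estimate, a better model for the covariates, or several rounds of refitting.
\end{example}

\begin{example}\label{ex-sir}
One may generate many draws and resample them. Kowal and Wu derive importance weights for this purpose, find that they change little in simulations, and interpret their consistency results as evidence that the correction is asymptotically negligible.
\end{example}

We ask how close any combination of these strategies can come to the exact posterior. The obstacle is simple. A BB draw of the values $g(y_i)$ fluctuates like an independent sample, whatever $F_Z$ is. When the covariates are informative, the exact posterior fluctuates much less. A better $F_Z$ can move the center of the draws but cannot reduce their spread.

Reweighting simulated order statistics has a long history. It underlies the formula of Hoeffding (1951) for the distribution of ranks and the likelihood sampler of Doksum (1987), whose theory concerns small signal-to-noise ratios. The rank likelihood (Pettitt, 1982; Hoff, 2007) loses no information about $\theta$ under regularity conditions (Bickel and Ritov, 1997; Hoff and Basu, 2026). That literature addresses efficiency for $\theta$ and does not determine the cost of sampling $g$. Chatterjee and Diaconis (2018) and Block and Polyanskiy (2023) relate the cost of importance and rejection sampling to divergences from a given proposal. Here the proposal must be optimized over an infinite-dimensional, data-dependent class.

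The closest mathematical work concerns finite exchangeability (Diaconis and Freedman, 1980). Han and Niles-Weed (2024) and Liang and Han (2025) compare a randomly permuted sample of independent variables with an i.i.d.\ sample from their average distribution. For normal means in $[-s,s]$, Liang and Han show that the worst-case $\chi^2$ divergence is $\exp\{\Theta(s^2)\}$ when $1<s\le\sqrt{\log n}$ and $\exp\{\Theta(s\sqrt{\log n})\}$ when $\sqrt{\log n}<s\le n^{0.99}$. The same two regimes appear below. However, our target conditions on the ranks, $\theta$ is unknown, the comparison is with all mixtures of i.i.d.\ laws, and we obtain a total variation cutoff with its exact constant.

This paper defines a class of samplers that contains Examples~\ref{ex-fz} and~\ref{ex-sir} (Section~\ref{sec-methods}). For this class we give a finite-sample lower bound under general regression models, and matching lower and upper bounds under Gaussian linear regression with Gaussian covariates (Section~\ref{sec-theory}). To our knowledge, no lower bound for this class was previously available. Section~\ref{sec-disc} discusses limitations. All proofs are in the supplementary material that follows it.

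\section{Methods}\label{sec-methods}

\subsection{Bayesian bootstrap samplers}

Let $n\ge2$, and let $V=(g(y_{(1)}),\ldots,g(y_{(n)}))$ be the transformation at the ordered responses. Equivalently, $V$ contains the order statistics of $z_1,\ldots,z_n$. We call $Q$ a \emph{BB law} if it is the distribution of a vector $v$ with
\begin{equation}\label{bb}
v_i=H(\alpha_1+\cdots+\alpha_i),\qquad (\alpha_1,\ldots,\alpha_n)\sim\mathrm{Dirichlet}(1,\ldots,1),
\end{equation}
where $H:(0,1]\to\R$ is a random nondecreasing function independent of $\alpha$. A sampler may choose the distribution of $H$ using all of $\D_n$. Algorithm~3 of Kowal and Wu takes $H(u)=\tilde F_{Z\mid\D_n}^{-1}\{nu/(n+1)\}$.

The first $n-1$ partial sums of $\alpha$ are uniform order statistics. Thus, \emph{given $H$, the vector $v$ lists $n-1$ i.i.d.\ points and one fixed point.} Our lower bounds use only this property. The order statistics of $n$ i.i.d.\ draws from a CDF $F$ also have a BB law: take $H(u)=F^{-1}(Bu)$ with $B\sim\mathrm{Beta}(n,1)$.

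\subsection{Exact posteriors and corrections}

Let $\RR_n$ consist of the covariates and the ranks of the responses. The joint law $\pr_\theta$ of $(V,\RR_n)$ does not involve $g$. An \emph{exact posterior} $\Pi$ is either the law of $V$ given $\D_n$ under a proper prior on $(g,\theta)$, or the law of $V$ given $\RR_n$ under a proper prior on $\theta$. The latter is the \emph{rank posterior}. Priors may depend on $n$, and are independent of the covariates when these are random.

An \emph{$S$-draw correction} generates $S$ candidates, each of which has a BB law given $\D_n$, and returns one of them by an arbitrary rule. The candidates may be dependent, so $H$ may be adapted to earlier draws. This covers sampling importance resampling with any weights, rejection sampling with $S$ trials, and $S$ steps of an independence Metropolis chain started from a BB draw. The \emph{error} is $\E\,\mathrm{TV}(\hat\Pi,\Pi)$, where $\hat\Pi$ is the law of the output given $\D_n$ and the expectation is over the prior and the data. A lower bound on this error also applies to the joint posterior of $(g,\theta)$.

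For any set $A\subset\R^n$ determined by $\RR_n$, we have $\E\,\Pi(A)=\pr(V\in A)$. A union bound over the candidates gives
\begin{equation}\label{key}
\text{error}\ \ge\ \inf_\theta\pr_\theta(V\in A)-S\sup_{\RR_n,\,Q}Q(A),
\end{equation}
where $\theta$ ranges over a set of prior probability one and $Q$ ranges over BB laws. It therefore suffices to find a rank-based confidence set for $V$ that every BB law rarely hits. The prior on $g$ plays no role.

\section{Theory}\label{sec-theory}

First, suppose that the covariates are fixed. Let $F_{i,\theta}$ be the CDF of $z_i$, put $F_\theta=n^{-1}\sum_iF_{i,\theta}$, and define
\[
\xi_\theta=1-\frac6n\sum_{i=1}^n\int F_{i,\theta}(1-F_{i,\theta})\,dF_\theta .
\]
This is the dependence coefficient of Dette, Siburg and Stoimenov (2013) and Chatterjee (2021), computed with a covariate drawn uniformly from the design. It approaches one as the response becomes predictable from the covariates.

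\begin{theorem}\label{thm-general}
Consider model \eqref{mod} with fixed covariates and a prior under which $\theta\in\Theta_0$. Assume that
\begin{enumerate}
\item[(1.1)] $\xi_\theta\ge\xi$ for all $\theta\in\Theta_0$; and
\item[(1.2)] there are $N_0$ continuous CDFs such that each $F_\theta$, $\theta\in\Theta_0$, is uniformly within $1/n$ of one of them.
\end{enumerate}
Then, for any exact posterior, every $S$-draw correction has error at least
\[
\tfrac34-4SN_0\exp\{-c/(1-\xi)\},
\]
where $c>0$ is a universal constant.
\end{theorem}

No smoothness or linearity is required. For linear models the entropy term $\log N_0$ is small, and the bound is exponential in the spread of the latent data.

\begin{corollary}\label{cor-linear}
Let $f_\theta(x)=x^\T\theta$ with fixed covariates $\|x_i\|\le n$, and let $P_\epsilon$ have a bounded density and a finite mean. Suppose that, with prior probability one, $\|\theta\|\le n$ and the density of $F_\theta$ is at most $1/s$. Then error at most $1/2$ requires $\log S\ge c's-C'p\log n$, where $c',C'>0$ depend only on $P_\epsilon$.
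\end{corollary}

This includes both Gaussian errors and the asymmetric Laplace errors used for quantile regression.

Next, we determine the cost to first order in the exponent for Gaussian regression. Define
\begin{equation}\label{Lambda}
\Lambda=\Lambda(n,s)=\frac{s^2}{1+\sqrt{1+2s^2/\log(n/s)}}.
\end{equation}

\begin{theorem}\label{thm-sharp}
Fix $\gamma,\delta\in(0,1)$ and let $n\to\infty$. Assume that
\begin{enumerate}
\item[(2.1)] $f_\theta(x)=x^\T\theta$, $P_\epsilon=N(0,1)$, and $x_i\stackrel{iid}{\sim}N_p(0,I)$ independently of the errors;
\item[(2.2)] $s=s_n\to\infty$ and $s\le n^{1-\gamma}$; and
\item[(2.3)] $p\le\min\{s,\,n/(s\log n)\}$.
\end{enumerate}
(i) For any exact posterior whose prior has $\|\theta\|\ge s$, every correction with $S\le e^{(1-\delta)\Lambda}$ draws has error tending to one. This remains true if the selected draw is then shifted and positively rescaled by an arbitrary rule.

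\noindent (ii) For the rank posterior under any prior with $s\le\|\theta\|\le\{1+o(1)\}s$, some correction with $S=\lceil e^{(1+\delta)\Lambda}\rceil$ draws has error tending to zero.
\end{theorem}

Any nonsingular covariance for $x_i$ reduces to (2.1) by a linear change of variables. In either case the squared signal-to-noise ratio is $R^2/(1-R^2)$, where $R^2$ is the population coefficient of determination on the latent scale. The last clause of (i) covers the location-scale adjustment of Kowal and Wu.

Formula \eqref{Lambda} gives $\Lambda\sim s^2/2$ when $s^2=o(\log n)$, and $\Lambda\sim s\{\log(n/s)/2\}^{1/2}$ when $s^2/\log n\to\infty$. In particular, no polynomial number of draws suffices in the second regime. Since $s$ may diverge arbitrarily slowly, the theorem also shows that a large sample does not remove the cost for a fixed, strong signal.

\begin{corollary}\label{cor-fixed}
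Assume (2.1) with $p$ fixed. For each $\delta\in(0,1)$ there is an $s_0$ with the following property. If $s\ge s_0$ is fixed and the prior has $\|\theta\|\ge s$, then the error of any correction with $S\le\exp\{(1-\delta)s^2/2\}$ draws has lower limit at least $1-\delta$ as $n\to\infty$.
\end{corollary}

The origin of \eqref{Lambda} is as follows. Sorted by the responses, the covariates contain a copy of $V$ observed in Gaussian noise. Let $\K$ be the covariance of $V$ in units of that noise. Informally, a BB sampler centered at the population quantiles pays $\frac12\log\det(I+\K)$ in $\log S$. The best data-dependent $H$ recovers $\frac12\tr\{\K(I+\K)^{-1}\}$ by recentering. The difference is the price of excess spread, and it is asymptotic to $\Lambda$.

\section{Discussion}\label{sec-disc}

We showed that a BB sampler for the transformation cannot be made accurate at small cost, by refining $F_Z$ or by resampling, when the regression signal is strong. This is compatible with the small effect of reweighting observed by Kowal and Wu. Their weights come from the likelihood of the responses with the covariates integrated out, whereas the information used in our proofs lies in the pairing of covariates with ranks.

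The results have three main limitations. First, they concern total variation for the transformation, so they do not preclude consistency, good prediction, or accurate marginal inference for $\theta$. Second, the sampler in Theorem~\ref{thm-sharp}(ii) uses a draw from $p(\theta\mid\RR_n)$ and exact density ratios. It proves that the lower bound cannot be raised and is not offered as a practical algorithm. Third, we have not optimized the constant in Theorem~\ref{thm-general} or the logarithmic factors in the proof of Theorem~\ref{thm-sharp}, and we make no claim about the accuracy of \eqref{Lambda} at moderate $n$.

The bounds also indicate what an efficient Monte Carlo method must do differently. It must let $H$ depend on the Dirichlet weights, change their distribution, or alter the shape of a draw after it is generated.

\appendix
\section*{Supplementary material}

Throughout, $c$ and $C$ denote positive constants that may change between lines, $F_v$ is the empirical CDF of $v$, and $\Phi$ and $\phi$ are the standard normal CDF and density. When bounding probabilities under a BB law, we condition on $H$.

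\section{Proofs of Theorem~\ref{thm-general} and Corollary~\ref{cor-linear}}

For an ordered vector $v$ and a continuous CDF $F$, the Cram\'er--von Mises statistic is
\[
\omega^2(v,F)=\frac1{12n}+\sum_{i=1}^n\Big\{F(v_i)-\frac{2i-1}{2n}\Big\}^2=\frac1n\int_0^1D(u)^2du,
\]
where $D(u)=\#\{i:F(v_i)\le u\}-nu$. Its limiting null law has lower tail of order $e^{-1/(8\varepsilon)}$ (Anderson and Darling, 1952). We need a finite-sample bound that holds for every sampling distribution.

\begin{lemma}\label{lem-cvm}
There is a universal $c_0>0$ such that $Q\{\omega^2(v,F)\le\varepsilon\}\le4\cdot2^{-c_0/\varepsilon}$ for every BB law $Q$, continuous $F$, and $\varepsilon>0$.
\end{lemma}

\begin{proof}
Put $\lambda=(12n\varepsilon)^{1/2}$ and $K=\lfloor c_0/\varepsilon\rfloor$. We may assume that $\lambda\ge1$ and $K\ge1$, since otherwise the event is empty or the bound exceeds one. For a shift $a\in[0,1]$, split the grid $(j+a)/(3K)$, $0\le j<3K$, into $K$ consecutive triples. Call a triple good if $|D|\le\lambda$ at its three points. If $\omega^2\le\varepsilon$, then $\{|D|>\lambda\}$ has measure at most $1/12$, so a uniform shift puts at most $K/4$ grid points there on average. Hence at least half of the shifts give at least $K/2$ good triples.

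Now fix $a$, and let $k=n/(3K)\ge\lambda^2/(36c_0)$. Condition on $D$ at the outer points of all triples. The values at the middle points are then independent shifted binomial variables. A good triple requires its binomial to take one of at most $2\lambda+1$ values. For small $c_0$, each such value has at least $k-2\lambda-1\ge k/2$ successes and as many failures. By Stirling's formula it has probability at most $C/\sqrt k$, whatever the success probability. A triple is therefore good with conditional probability at most $C\sqrt{c_0}\le1/16$, and $K/2$ or more are good with probability at most $2^K16^{-K/2}=2^{-K}$. Averaging over $a$ gives the bound $2\cdot2^{-K}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-general}]
Independence of the $z_i$ gives $\E_\theta\,\omega^2(V,F_\theta)=(1-\xi_\theta)/6$. If $\|F-F_\theta\|_\infty\le1/n$, then $\omega^2(V,F)\le2\omega^2(V,F_\theta)+2/n\le26\,\omega^2(V,F_\theta)$. Let $A$ be the union of the sets $\{\omega^2(v,F)\le18(1-\xi)\}$ over the CDFs in (1.2). Markov's inequality gives $\pr_\theta(V\in A)\ge3/4$. Now apply Lemma~\ref{lem-cvm} and \eqref{key}.
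\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-linear}]
We have $1-\xi_\theta\le6s^{-1}\int F_\epsilon(1-F_\epsilon)\,dt=3\E|\epsilon_1-\epsilon_2|/s$. Also $\|F_\theta-F_{\theta'}\|_\infty\le Cn\|\theta-\theta'\|$, so (1.2) holds with $N_0\le(Cn^3)^p$.
\end{proof}

\section{Preliminaries for Theorem~\ref{thm-sharp}}

From here on, $n$ is large, $L=\log n$, $m=n+1$, and $q_i=\Phi^{-1}(i/m)$. Asymptotic statements hold along arbitrary admissible sequences $\theta=\theta_n$, and hence uniformly in $\theta$.

\subsection{Notation}

Let $X$ be the covariate matrix with rows sorted by the responses. The sorting permutation is independent of $(X,V)$, so conditioning on $\RR_n$ amounts to conditioning on $X$. Put $u=\theta/\|\theta\|$, $\tau=(1+\|\theta\|^2)^{1/2}$, $\rho=\|\theta\|/\tau$, and $W=V/\tau$. Then $W$ is a vector of standard normal order statistics. Regressing $x_i^\T u$ on $z_i$ gives the usual representation of Gaussian concomitants,
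\begin{equation}\label{channel}
Xu=\rho\,(W+\zeta/\|\theta\|),\qquad\zeta\sim N_n(0,I)\text{ independent of }W.
\end{equation}
The covariates in directions orthogonal to $u$ are standard normal and independent of $(W,\zeta)$.

Define $b_n>0$ by $n\phi(b_n)=sL^{100}$, so that $b_n^2\sim2\log(n/s)\asymp L$. Let $b\to\infty$ with $b\le b_n$. Put $J=\lceil2bsL^6\rceil\le sL^7$, $\eta=2b/J$, and $w_j=-b+j\eta$. For $1\le j\le J$ define
\[
B_j=\{i:w_{j-1}<q_i\le w_j\},\qquad i_j=\max B_j,\qquad\I=B_1\cup\cdots\cup B_J.
\]
Set $i_0=0$, $i_{J+1}=m$, $k_j=i_j-i_{j-1}$, and $\bar\imath=\min(i,m-i)$. By Mills' ratio, uniformly in $j\le J$ and $i\in B_j$,
\begin{equation}\label{sizes}
|B_j|\sim m\eta\phi(w_j),\quad|B_j|\ge2L^{90},\quad k_j,k_{j+1}\ge\frac{|B_j|}2,\quad\bar\imath\asymp\frac{m\phi(w_j)}{1+|w_j|},\quad\bar\imath\ge sL^{99}.
\end{equation}
For $x\in\R^J$, with the convention $x_0=x_{J+1}=0$, define $\nabla x\in\R^{J+1}$, $Mx\in\R^{\I}$, and a norm by
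\[
(\nabla x)_j=\frac{x_j-x_{j-1}}{\sqrt{k_j}},\qquad(Mx)_i=\frac{sx_j}{m\phi(w_j)}\ \ (i\in B_j),\qquad\|x\|_*^2=\|\nabla x\|^2+\|Mx\|^2.
\]
Since $s\eta\sim L^{-6}$,
\begin{equation}\label{Mnorm}
\|Mx\|^2\asymp L^{-12}\sum_jx_j^2/|B_j|.
\end{equation}
The matrix $\Sigma=(\nabla^\T\nabla)^{-1}$ is a Brownian bridge covariance: $\Sigma_{jl}=i_j(1-i_l/m)$ for $j\le l$, and $\det\Sigma=m^{-1}\prod_jk_j$. Put
\[
\K=M\Sigma M^\T,\qquad\Delta=\log\det(I+\K),\qquad T=\tr\{\K(I+\K)^{-1}\}.
\]

Write $U_i=\Phi(W_i)=\Gamma_i/\Gamma_m$, where the $\Gamma_i$ are partial sums of standard exponential variables independent of $\zeta$. Let $\beta_i=\Gamma_i-i\Gamma_m/m$, so that $mU_i-i=\beta_im/\Gamma_m$. Define $d_j=mU_{i_j}-i_j$ and $d_j^0=\beta_{i_j}$. The vector $d^0$ is linear in the centered exponentials and has covariance $\Sigma$.

Finally, let $\mathcal E$ be the event that
\[
\big|\#\{i:U_i\in G\}-m|G|\big|\le C\big(\sqrt{Lm|G|}+L\big)\quad\text{for every interval }G\subset[0,1].
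\]
For large $C$, Bernstein's inequality and a union bound over endpoints in $m^{-1}\mathbb Z$ give $\pr(\mathcal E)\to1$. On $\mathcal E$ we have $|mU_i-i|\le C\sqrt{L\bar\imath}$ for $i\in\I$, and $\|\nabla d\|_\infty\le C\sqrt L$.

\subsection{Linearization and the determinant}

\begin{lemma}\label{lem-lin}
Let $R=s(W-q)_\I-Md$. Then $\|R\|^2+\|M(d-d^0)\|^2=O_p(sL^{-5})$.
\end{lemma}

\begin{proof}
The second derivative of $\Phi^{-1}$ at $t$ is at most $C/\min(t,1-t)^2$ in absolute value. So on $\mathcal E$, for $i\in\I$,
\[
s(W_i-q_i)=\frac m{\Gamma_m}\,\frac{s\beta_i}{m\phi(q_i)}+O(sL/\bar\imath).
\]
By \eqref{sizes}, the squared remainders sum to $O(sL^{-97})$. For $i\in B_j$,
\[
\E\Big\{\frac{\beta_i}{\phi(q_i)}-\frac{\beta_{i_j}}{\phi(w_j)}\Big\}^2\le C\,\frac{|B_j|+\bar\imath\,\eta^2b^2}{\phi(w_j)^2}\le\frac{C|B_j|}{\phi(w_j)^2}.
\]
Therefore
\begin{equation}\label{disc}
\E\sum_j\sum_{i\in B_j}\Big\{\frac{s\beta_i}{m\phi(q_i)}-\frac{s\beta_{i_j}}{m\phi(w_j)}\Big\}^2\le Cs^2J\eta^2\le CsL^{-5}.
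\end{equation}
Since $d=d^0m/\Gamma_m$, this bounds $R$. Lastly, $\E\|Md^0\|^2\le Cs^2\sum_{i\in\I}1/\bar\imath\le Cs^2L$, so $\|M(d-d^0)\|^2=O_p(s^2L/n)$, which is $O_p(sL^{-5})$ by (2.2).
\end{proof}

\begin{lemma}\label{lem-det}
Let $\Lambda_b=s^2/(1+\sqrt{1+4s^2/b^2})\asymp s\min(s,b)$. Then
\[
\tfrac12(\Delta-T)\sim\Lambda_b,\qquad T\le C\min(sb,s^2\log b),\qquad\tr\{\K^2(I+\K)^{-2}\}\le C\Lambda_b.
\]
\end{lemma}

\begin{proof}
\emph{A continuous determinant.} Let $\mathbb B$ be a standard Brownian bridge, let $\mathcal G$ be the covariance operator of $y(w)=\mathbb B\{\Phi(w)\}/\phi(w)^{1/2}$ on $L^2[-b,b]$, and put $D(t)=\log\det(I+t\mathcal G)$ for $t\ge2$. The process $y$ is a diffusion with unit diffusion coefficient and drift $-a(w)y$, where $a(w)=\phi(w)/\Phi(-w)-w/2$. Standard bounds for the normal hazard give $0\le a-|w|/2\le C/(1+|w|)$ and $|a'|\le1/2$.

Suppose $\sqrt t\,y$ is observed in white noise. The mutual information is $D(t)/2$. By Duncan (1970), it also equals $(t/2)\int_{-b}^bP\,dw$, where $P(w)$ is the filtering error variance. Here $0\le P\le\operatorname{var}y(w)\le1$, and $P$ solves the Kalman--Bucy equation $P'=1-2aP-tP^2$. Put $h=(a^2+t)^{1/2}$ and $r=(h-a)P\le t/h$. The equation becomes
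\[
tP=(h-a)-\{\log(1+r)\}'-\frac{a'}h\,\frac r{1+r}.
\]
The second term integrates to $O(\log t)$. So does the third, because it is bounded by $\min(1/h,t/h^2)$. Replacing $a$ by $|w|/2$ changes $h-a$ by at most $C(1+|w|)^{-1}\min(1,t/w^2)$, whose integral is again $O(\log t)$. Thus, uniformly in $b$,
\[
D(t)=D_0(t)+O(\log t),\qquad D_0(t)=\int_{-b}^b\Big(\sqrt{t+w^2/4}-|w|/2\Big)dw.
\]
The integrand is at most $\min(\sqrt t,t/|w|)$, so $D_0(t)\le C\min(b\sqrt t,t\log b)$.

\emph{Discretization.} Consider two processes in $v\in(0,1)$, each zero outside the stated range. The first equals $s\mathbb B(i_j/m)/\phi(w_j)$ when $\lceil mv\rceil\in B_j$. The second equals $s\mathbb B(v)/\phi\{\Phi^{-1}(v)\}$ when $|\Phi^{-1}(v)|\le b$. Their covariance operators have the nonzero eigenvalues of $\K$ and $s^2\mathcal G$, respectively. The calculation in \eqref{disc} bounds their mean squared $L^2$ distance by $CsL^{-5}$; the two intervals of length at most $1/m$ on which the supports differ add $O(sL^{-99})$. Singular values are $1$-Lipschitz from the Hilbert--Schmidt norm to $\ell_2$ (Mirsky, 1960), and $\sigma\mapsto\{\log(1+\sigma^2)\}^{1/2}$ is $1$-Lipschitz. Hence $f(x)=\log\det(I+x\K)$ satisfies $|f(x)^{1/2}-D(xs^2)^{1/2}|\le C(sL^{-5})^{1/2}$ on $[1/2,2]$. With $f_0(x)=D_0(xs^2)$, it follows that $f=f_0+o(s)$ uniformly on $[1/2,2]$.

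\emph{Conclusion.} Direct integration gives $f_0(1)-f_0'(1)=2\Lambda_b$ and $|f_0''|\le C\Lambda_b$ on $[1/2,2]$. Since $f$ is concave, $T=f'(1)$ lies between its difference quotients on either side of $1$. So $|T-f_0'(1)|\le o(s)/\varepsilon+C\varepsilon\Lambda_b$ for each $\varepsilon\in(0,1/2)$, which proves the first claim. The second follows from $T\le\Delta=f(1)$. The third follows by applying $v^2/2\le-\log(1-v)-v$ to the eigenvalues of $\K(I+\K)^{-1}$.
\end{proof}

\subsection{Estimating the order statistics}

For $O\in\R^\I$, let $\Psi(x)=\|\nabla x\|^2+\|O-Mx\|^2$. Let $\tilde d(O)$ minimize $\Psi$ over $\R^J$, and let $\hat d(O)$ minimize it over $\mathcal C=\{x:\|\nabla x\|_\infty\le L^2\}$. Because
\begin{equation}\label{pyth}
\Psi(x)=O^\T(I+\K)^{-1}O+\|x-\tilde d(O)\|_*^2,
\end{equation}
$\hat d$ is the $\|\cdot\|_*$-projection of $\tilde d$ onto the convex set $\mathcal C$. The map $\tilde d(O)=(\nabla^\T\nabla+M^\T M)^{-1}M^\T O$ satisfies $\|\tilde d(O)\|_*\le\|O\|$. Hence $\|\hat d(O)-\hat d(O')\|_*\le\|O-O'\|$.

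\begin{lemma}\label{lem-est}
Let $O=Md+\kappa\zeta_\I+R'$, where $\kappa\in[0,1]$ is a constant and $R'$ is any random vector. Then
\[
\|M\{\hat d(O)-d\}\|=Z^{1/2}+O_p\{\|R'\|+(sL^{-5})^{1/2}\},
\]
where $\operatorname{var}Z\le C\Lambda_b$ and $\E Z\le T$, with $\E Z=T$ if $\kappa=1$.
\end{lemma}

\begin{proof}
Put $O^0=Md^0+\kappa\zeta_\I$ and $Z=\|M\{\tilde d(O^0)-d^0\}\|^2$. The vector inside the norm has covariance $(\K+\kappa^2\K^2)(I+\K)^{-2}$, which gives $\E Z$. It is linear in independent standardized variables with fourth moments at most $9$. Thus $\operatorname{var}Z\le8\tr\{\K^2(I+\K)^{-2}\}\le C\Lambda_b$.

The covariance of $\nabla\tilde d(O^0)$ is at most $\nabla\Sigma\nabla^\T\preceq I$. Each coordinate is a linear form in independent centered exponential and normal variables, so it exceeds $L^2$ in absolute value with probability at most $2e^{-cL^2}$. Thus $\hat d(O^0)=\tilde d(O^0)$ with probability tending to one. The Lipschitz property and Lemma~\ref{lem-lin} finish the proof.
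\end{proof}

\subsection{Counts}

For $x$ with $\|\nabla x\|_\infty\le2L^2$, the thresholds $t_j(x)=\Phi^{-1}\{(i_j+x_j)/m\}$ are increasing and divide $\R$ into $J+1$ cells. Define $N(v,x)\in\mathbb Z^J$ by $N_j(v,x)=\#\{i:v_i\le t_j(x)\}-i_j$.

\begin{lemma}\label{lem-count}
The following hold uniformly over such $x$.

(a) On $\mathcal E$, $\|\nabla N(W,x)\|_\infty\le3L^2$ and $\|N(W,x)-(x-d)\|_*^2\le L^{-30}\{s+\|M(x-d)\|^2\}$.

(b) Uniformly over BB laws $Q$ and $0\le r\le sL$,
\[
Q\big\{\|\nabla N(v,x)\|_\infty\le3L^2,\ \|MN(v,x)\|^2\le r\big\}\le\exp\{(r-\Delta)/2+o(s)\}.
\]
\end{lemma}

\begin{proof}
(a) Applying the definition of $\mathcal E$ to each cell gives the first claim. Applying it to the interval between $U_{i_j}$ and $(i_j+x_j)/m$ shows that $e=N(W,x)-(x-d)$ has $e_j^2\le C(L|x_j-d_j|+L^2)$. By \eqref{sizes} and \eqref{Mnorm},
\[
\|e\|_*^2\le C\sum_j\frac{e_j^2}{|B_j|}\le CL^{-44}\sum_j\Big\{1+\frac{(x_j-d_j)^2}{|B_j|}\Big\}\le CL^{-32}\{s+\|M(x-d)\|^2\}.
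\]

(b) The cell counts $n_j$ of the $n-1$ i.i.d.\ points are multinomial with some means $\mu_j$. Fix a lattice point $N$ with $\|\nabla N\|_\infty\le3L^2$. The event $N(v,x)=N$ prescribes counts $n_j=k_j+\sqrt{k_j}(\nabla N)_j+O(1)$, which lie in the intervals $k_j\pm4L^2\sqrt{k_j}$. If some $\mu_j=0$, this event is null. Otherwise Stirling's formula bounds its probability by
\[
C\sqrt m\prod_{j=1}^{J+1}(2\pi n_j)^{-1/2}e^{-h_j(n_j)},\qquad h_j(t)=t\log(t/\mu_j)-t+\mu_j\ge0.
\]
Let $k_j+a_j\sqrt{k_j}$ minimize $h_j$ on the $j$th interval. Then $|a_j|\le4L^2$, and $a_j$ does not depend on $N$. Since $h_j''(t)=1/t$, whatever the value of $\mu_j$,
\[
h_j(n_j)\ge\tfrac12\{(\nabla N)_j-a_j\}^2-CL^6/\sqrt{k_j}.
\]
Replacing $n_j^{-1/2}$ by $k_j^{-1/2}$, and $N$ by any $N'\in N+[0,1)^J$, incurs logarithmic errors of at most the same order per cell. The errors sum to $O(JL^{-39})=o(s)$. Let $\nabla x^*$ be the orthogonal projection of $a$ onto the range of $\nabla$. Using the formula for $\det\Sigma$, we obtain
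\[
Q\{N(v,x)=N\}\le e^{o(s)}\,\pr\{G\in N+[0,1)^J\},\qquad G\sim N_J(x^*,\Sigma).
\]
By \eqref{Mnorm}, $\|M(N'-N)\|^2\le sL^{-80}$, so $\|MN\|^2\le r$ implies $\|MN'\|^2\le r+o(s)$. Sum over $N$ and use
\[
\pr(\|MG\|^2\le r')\le e^{r'/2}\,\E e^{-\|MG\|^2/2}\le e^{(r'-\Delta)/2},
\]
which holds for every mean $x^*$.
\end{proof}

\section{Proofs of Theorem~\ref{thm-sharp}(i) and Corollary~\ref{cor-fixed}}

Take $b=\min(b_n,s^2)$. Then $\Lambda_b\sim\Lambda$ and $s=o(\Lambda)$, and Lemma~\ref{lem-det} gives $\sqrt{sT}=o(\Lambda)$.

\medskip\noindent\emph{Step 1: removing $\theta$.} Let $\hat\theta$ be the least squares coefficient of $q$ on $X$. Put $\hat\rho=\|X\hat\theta\|/\|q\|$ and $\hat Y=sX\hat\theta/(\hat\rho\|\hat\theta\|)$. We claim that
\begin{equation}\label{Yhat}
\|\hat Y-sW-\kappa\zeta\|^2=O_p(s),\qquad\kappa=s/\|\theta\|\le1.
\end{equation}
The map $\operatorname{logit}(t)\mapsto\Phi^{-1}(t)$ is Lipschitz, and $\operatorname{logit}U_i=\log\Gamma_i-\log(\Gamma_m-\Gamma_i)$. Hence $\E(W_i-q_i)^2\le C/\bar\imath$ for all $i\le n$, and $\|W-q\|^2=O_p(L)$. Together with $\|q\|^2=n+O(L)$ and $\|W\|^2=n+O_p(\sqrt n)$, this gives $q^\T(W-q)=O_p(\sqrt n)$. By \eqref{channel}, $Xu=\rho(q+e)$, where $e=W-q+\zeta/\|\theta\|$ satisfies
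\[
q^\T e=O_p(\sqrt n),\qquad\|e\|^2=n/\|\theta\|^2+O_p(\sqrt n/s^2+L).
\]
The squared tangent of the angle between $q$ and $Xu$ is therefore $\|\theta\|^{-2}+O_p(s^{-2}n^{-1/2}+L/n)$, and the squared cosine is $\rho^2+O_p\{(ns)^{-1/2}\}$.

Write $X\hat\theta=aXu+f$, where $aXu$ is the projection of $q$ on $Xu$ and $a\to1$ in probability. Given $(W,\zeta)$, the vector $f$ is the projection of $q-aXu$ onto a uniformly random $(p-1)$-dimensional subspace of $(Xu)^\perp$. Since $\|q-aXu\|\le\|e\|$, assumption (2.3) gives $\|f\|^2=O_p(p/s^2+pL/n)=O_p(1/s)$. The singular values of $X$ lie in $[\sqrt n/2,2\sqrt n]$ with probability tending to one, because $p=o(n)$. Thus $\|\hat\theta/\|\hat\theta\|-u\|$ and $|\hat\rho-\rho|$ are both $O_p\{(ns)^{-1/2}\}$, which proves \eqref{Yhat}.

Let $\hat d=\hat d\{(\hat Y-sq)_\I\}$, a function of $\RR_n$. Lemmas~\ref{lem-lin} and~\ref{lem-est} give
\begin{equation}\label{dhat}
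\|M(\hat d-d)\|=Z^{1/2}+O_p(\sqrt s),\qquad Z\le T+O_p(\sqrt\Lambda).
\end{equation}

\medskip\noindent\emph{Step 2: the confidence set.} Let $\mathcal A_h$ be the set of maps $w\mapsto a_0+(1+a_1)w$ with $|a_0|,|a_1|\le h$, acting on vectors coordinatewise. Put $h=1/(s\sqrt n)$ and $\varepsilon=(\Lambda/n)^{1/2}\to0$, and define
\[
A_0=\{v:\|\nabla N(v,\hat d)\|_\infty\le3L^2,\ \|MN(v,\hat d)\|^2\le T+\delta\Lambda\}.
\]
Let $A$ be the set of $v$ for which some increasing affine map $\psi$ satisfies
\[
\|F_v-\Phi\circ\psi\|_\infty\le\varepsilon\qquad\text{and}\qquad\chi\psi v\in A_0\ \text{ for all }\chi\in\mathcal A_h.
\]
This set is invariant under increasing affine maps. It is measurable, being semialgebraic in $v$ and the thresholds.

\medskip\noindent\emph{Step 3: coverage.} Take $\psi(w)=w/\tau$, so that $\psi V=W$. The first condition holds with probability tending to one because $\Lambda\to\infty$. For $\chi\in\mathcal A_h$ we have $N(\chi W,\hat d)=N(W,x)$, where $x$ is defined by $t_j(x)=\chi^{-1}\{t_j(\hat d)\}$.

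Since $\hat d\in\mathcal C$, we have $|\hat d_j|\le L^{-43}\min(i_j,m-i_j)$, and so $t_j(\hat d)=w_j+o(1/b)$. Applying $\chi^{-1}$ therefore multiplies the normal probability of each cell by $1+O(hb^2)$; for the two unbounded cells this uses Mills' ratio. Also $|x_j-\hat d_j|\le Cmh\phi(w_j)(1+|w_j|)$. Consequently,
\[
\|\nabla(x-\hat d)\|_\infty\le C\sqrt m\,hb^2\le L^2,\qquad\|M(x-\hat d)\|^2\le Cs^2h^2\sum_j|B_j|(1+w_j^2)\le C.
\]
Lemma~\ref{lem-count}(a) and \eqref{dhat} now show that, on $\mathcal E$ and uniformly in $\chi$, $\|\nabla N(\chi W,\hat d)\|_\infty\le3L^2$ and
\[
\|MN(\chi W,\hat d)\|^2\le Z+O_p(\sqrt{sT}+s)\le T+o_p(\Lambda).
\]
Hence $\inf_{\|\theta\|\ge s}\pr_\theta(V\in A)\to1$.

\medskip\noindent\emph{Step 4: probability under a BB law.} Fix the data and $H$, and let $F$ be the CDF of the $n-1$ i.i.d.\ points. By the Dvoretzky--Kiefer--Wolfowitz inequality (Massart, 1990), $\|F_v-F\|_\infty\le2\varepsilon$ except with probability $2e^{-\Lambda}$. In that case, any $\psi$ witnessing $v\in A$ has $\|F-\Phi\circ\psi\|_\infty\le3\varepsilon$. If no affine map has this property, we are done. Otherwise fix one such map $\psi_0$, which does not depend on $v$.

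Then $\|\Phi\circ\psi\psi_0^{-1}-\Phi\|_\infty\le6\varepsilon$. Evaluating at $0$ and $1$ gives $\psi\psi_0^{-1}\in\mathcal A_{C\varepsilon}$. A grid of mesh $h/4$ on $\mathcal A_{C\varepsilon}$ has $O(s^2\Lambda)$ elements, and one of them, $\psi_1$, satisfies $\psi_1\psi_0\psi^{-1}\in\mathcal A_h$. For this element, $\psi_1\psi_0v\in A_0$. Each vector $\psi_1\psi_0v$ has a BB law, so Lemma~\ref{lem-count}(b) and Lemma~\ref{lem-det} give
\[
Q(A)\le2e^{-\Lambda}+Cs^2\Lambda\exp\{(T+\delta\Lambda-\Delta)/2+o(s)\}=\exp[-\{1-\delta/2+o(1)\}\Lambda].
\]
Part (i) follows from \eqref{key} and the affine invariance of $A$.\qed

\begin{proof}[Proof of Corollary~\ref{cor-fixed}]
Suppose the claim fails. Then there are $s_k\to\infty$ and increasing $n_k$ with $\log n_k\ge s_k^3$ at which such a correction has error below $1-\delta$. Along this sequence $\Lambda\sim s_k^2/2$, which contradicts Theorem~\ref{thm-sharp}(i) with $\delta/2$ in place of $\delta$.
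\end{proof}

\section{Proof of Theorem~\ref{thm-sharp}(ii)}

We first treat $\theta$ as known. Since $\Lambda(n,\|\theta\|)\sim\Lambda$, we may take $s=\|\theta\|$. Put $b=b_n$, so that $\Lambda_b\sim\Lambda$. By \eqref{channel}, the posterior $\Pi_\theta$ of $W$ given $(\RR_n,\theta)$ is its law given $Y=\tau Xu=sW+\zeta$. Let
\[
O=(Y-sq)_\I=Md+\zeta_\I+R,\qquad\hat d=\hat d(O),\qquad a=\nabla\hat d.
\]
Let $f$ equal $\phi/(1+a_j/\sqrt{k_j})$ on the $j$th cell determined by $\hat d$. This is a probability density, because it gives that cell mass $k_j/m$. Let $Q_\theta$ be the BB law of the order statistics of $n$ draws from $f$. Then
\begin{equation}\label{ratio}
\log\frac{d\Pi_\theta}{dQ_\theta}(W)=\log\frac{p(Y\mid W)}{p(Y)}-G,\qquad G=\sum_{i=1}^n\log\frac{f(W_i)}{\phi(W_i)}.
\end{equation}
We show that \eqref{ratio} is at most $\Lambda+o_p(\Lambda)$ under $\pr_\theta$. For any density $r$, Markov's inequality gives $\log\{r(Y)/p(Y)\}\le O_p(1)$. We may therefore replace $p(Y)$ by a product of three densities, one for the indices in $\I$ and one for each tail.

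\medskip\noindent\emph{Step 1: the tails.} The lower tail consists of the indices $i\le i_*=\min\I-1$, and $i_*\le sL^{100}$. On $\mathcal E$, for these indices, $Y_i$ equals $\tilde Y_i=s\min(W_i,-b/2)+\zeta_i$. Use the marginal density of $\tilde Y$ for this factor. The positive part of the resulting log ratio has mean at most $\mathrm{MI}(E;\tilde Y)+1$, where $\mathrm{MI}$ is mutual information and $E_i=-\log U_i$, $i\le i_*$.

By Mills' ratio, $s\min(W_i,-b/2)$ is a $t$-Lipschitz function of $E_i$ with $t=2s/b$. Let $\Omega=\operatorname{cov}(E)$ and $Y'=tE+\zeta'$, with independent standard normal noise $\zeta'$. Then
\begin{align*}
\mathrm{MI}(E;\tilde Y)&\le\mathrm{MI}(E;Y')+\mathrm{MI}(E;\tilde Y\mid Y')\\
&\le\tfrac12\log\det(I+t^2\Omega)+\tfrac12t^2\tr\{\Omega(I+t^2\Omega)^{-1}\}\le\log\det(I+t^2\Omega).
\end{align*}
The first term uses the Gaussian maximum entropy bound. The second compares the law of $\tilde Y$ given $E$ with its law when $E$ is replaced by the best linear predictor from $Y'$.

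R\'enyi's representation gives $\Omega_{il}=\sum_{k=\max(i,l)}^nk^{-2}$. On a dyadic block $k\le i<2k$, $\Omega$ is the sum of a rank-one matrix of bounded norm and a matrix dominated by $k^{-2}$ times the covariance of a $k$-step random walk. The $l$th eigenvalue of the block is thus at most $C/l^2$, and
\[
\sum_{l\le k}\log(1+Ct^2/l^2)\le C\min(t,\sqrt{tk}).
\]
By Fischer's determinant inequality, we may add these bounds over blocks. Blocks with $k\le t$ contribute $O(t)$, and there are $O(\log L)$ others because $i_*/t\le L^{101}$. Hence $\mathrm{MI}(E;\tilde Y)\le Ct\log L=o(s)$. By symmetry, the two tails together contribute at most $o_p(s)$ to \eqref{ratio}.

\medskip\noindent\emph{Step 2: the central indices.} For $Y_\I$ use the density $r_0$ of $N(sq_\I,I+\K)$. On $\mathcal E$ we have $d\in\mathcal C$, so $\|d-\hat d\|_*\le\|d-\tilde d(O)\|_*$. Applying \eqref{pyth} at $x=d$ gives
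\begin{align*}
2\log\frac{p(Y_\I\mid W)}{r_0(Y_\I)}&=\Delta+O^\T(I+\K)^{-1}O-\|\zeta_\I\|^2\\
&\le\Delta+\|\nabla d\|^2-\|d-\hat d\|_*^2+2\zeta_\I^\T R+\|R\|^2.
\end{align*}
The last two terms are $o_p(s)$ by Lemma~\ref{lem-lin}, since $R$ is independent of $\zeta$.

\medskip\noindent\emph{Step 3: the gain from recentering.} Lemmas~\ref{lem-lin}--\ref{lem-est} with $\kappa=1$ give
\begin{equation}\label{resid}
\|M(\hat d-d)\|^2=T+o_p(\Lambda)=O_p(sL).
\end{equation}
Write $N=N(W,\hat d)$. The $j$th cell contains $k_j+\sqrt{k_j}(\nabla N)_j$ of the $W_i$, except that the last contains one fewer. Expanding the logarithm and using $\sum_j\sqrt{k_j}a_j=0$, we find that on $\mathcal E$,
\[
G=\tfrac12\|a\|^2-a^\T\nabla N+O(JL^{-39}).
\]
Lemma~\ref{lem-count}(a) and \eqref{resid} give $\|\nabla N-(a-\nabla d)\|^2=O_p(sL^{-29})$, while $\|a\|^2\le CsL^{11}$. Therefore
\[
2G=\|\nabla d\|^2-\|\nabla(d-\hat d)\|^2+o_p(s).
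\]
Combining the three steps with \eqref{resid} and Lemma~\ref{lem-det},
\begin{equation}\label{final}
\log\frac{d\Pi_\theta}{dQ_\theta}(W)\le\tfrac12\{\Delta-\|M(\hat d-d)\|^2\}+o_p(s)=\Lambda+o_p(\Lambda).
\end{equation}

\medskip\noindent\emph{Step 4: selection.} We use rejection sampling with a truncated ratio, as in Block and Polyanskiy (2023). Let $K=e^{(1+\delta/2)\Lambda}$ and $\pi=\Pi_\theta(d\Pi_\theta/dQ_\theta>K)$. By \eqref{final}, $\E_\theta\pi\to0$. Draw $S$ independent candidates from $Q_\theta$ and accept each with probability $\min(1,K^{-1}d\Pi_\theta/dQ_\theta)$. Return the first accepted candidate, or the last candidate if none is accepted. Each trial succeeds with probability at least $(1-\pi)/K$, and the law of an accepted candidate is within $\pi$ of $\Pi_\theta$. The total variation error is thus at most $\pi+\exp\{-S(1-\pi)/K\}$, whose mean tends to zero uniformly in $\theta$.

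When $\theta$ is unknown, first draw $\theta'\sim p(\theta\mid\RR_n)$. Run the procedure with $\theta'$ in place of $\theta$, and multiply all candidates by $(1+\|\theta'\|^2)^{1/2}$. Each candidate still has a BB law given the data. The pair $(\theta',\RR_n)$ has the same law as $(\theta,\RR_n)$, so convexity of total variation completes the proof.\qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Anderson, T. W. and Darling, D. A. (1952). Asymptotic theory of certain ``goodness of fit'' criteria based on stochastic processes. \emph{Ann. Math. Statist.}, 23.
\item Bickel, P. J. and Ritov, Y. (1997). Local asymptotic normality of ranks and covariates in transformation models. In \emph{Festschrift for Lucien Le Cam}. Springer.
\item Block, A. and Polyanskiy, Y. (2023). The sample complexity of approximate rejection sampling with applications to smoothed online learning. \emph{Conference on Learning Theory}.
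\item Chatterjee, S. (2021). A new coefficient of correlation. \emph{J. Amer. Statist. Assoc.}, 116.
\item Chatterjee, S. and Diaconis, P. (2018). The sample size required in importance sampling. \emph{Ann. Appl. Probab.}, 28.
\item Dette, H., Siburg, K. F., and Stoimenov, P. A. (2013). A copula-based non-parametric measure of regression dependence. \emph{Scand. J. Statist.}, 40.
\item Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \emph{Ann. Probab.}, 8.
\item Doksum, K. A. (1987). An extension of partial likelihood methods for proportional hazard models to general transformation models. \emph{Ann. Statist.}, 15.
\item Duncan, T. E. (1970). On the calculation of mutual information. \emph{SIAM J. Appl. Math.}, 19.
\item Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
\item Hoeffding, W. (1951). ``Optimum'' nonparametric tests. \emph{Proc. Second Berkeley Symp. Math. Statist. Probab.}
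\item Hoff, P. D. (2007). Extending the rank likelihood for semiparametric copula estimation. \emph{Ann. Appl. Statist.}, 1.
\item Hoff, P. and Basu, S. (2026). Extended rank regression for all ordinal data. arXiv:2607.25006.
\item Kowal, D. R. and Wu, B. (2025). Monte Carlo inference for semiparametric Bayesian regression. \emph{J. Amer. Statist. Assoc.}, 120. arXiv:2306.05498.
\item Liang, Y. and Han, Y. (2025). Sharp mean-field analysis of permutation mixtures and permutation-invariant decisions. arXiv:2509.12584.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz inequality. \emph{Ann. Probab.}, 18.
\item Mirsky, L. (1960). Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.}, 11.
\item Pettitt, A. N. (1982). Inference for the linear model using a likelihood based on ranks. \emph{J. Roy. Statist. Soc. B}, 44.
\item Rubin, D. B. (1981). The Bayesian bootstrap. \emph{Ann. Statist.}, 9.
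\end{list}

\end{document}
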